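\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}

\title{Global Attitude Synchronization on $SO(3)$ from Relative Attitudes Alone for Nonplanar Bodies with No Common Principal Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the synchronization of rigid bodies to a common constant orientation when the only measurements are the relative attitudes of neighbors on an undirected tree. Existing globally stabilizing schemes also require either angular velocities or absolute attitudes. For nonplanar bodies, we prove that global asymptotic stabilization without these additional measurements is possible if and only if the inertia matrices have no common eigenvector. Necessity holds for every causal controller. Sufficiency is obtained with a distributed hybrid scheme that runs on a shared clock, does not use the inertia matrices, respects any prescribed torque bound, and gives exponential convergence along every solution. A variant with one inertia-dependent threshold is robust, in a semiglobal practical sense, to small noise and disturbances. A second variant gives up Lyapunov stability and achieves global convergence for all nonplanar bodies, identical ones included.
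\end{abstract}

\section{Introduction}
Attitude synchronization asks a network of rigid bodies to reach a common orientation through interactions between neighbors. The disagreement to be removed is described by the relative attitudes, so it is natural to ask whether any other measurement is needed. The question is delicate when the bodies must also come to rest, because relative attitudes do not show a rotation of the formation as a whole.

Topology prevents global stabilization on $SO(3)$ by continuous time-invariant feedback \cite{Bhat}, and hybrid feedback has been used to overcome this on trees, first with quaternions \cite{Mayhew12}. The work closest to ours is that of Boughellaba, Berkane and Tayebi \cite{BBT}, who gave two globally asymptotically stabilizing schemes on $SO(3)$. The first \cite[Theorem 2]{BBT} uses relative attitudes and each agent's angular velocity. The second \cite[Theorem 3]{BBT} replaces the velocities by auxiliary systems of the kind introduced in \cite{Tayebi08}. As its authors point out, it then needs each agent's absolute attitude. Later work retains this trade-off. The velocity-free scheme on $SE(3)$ in \cite{Lin} uses absolute poses, and the almost global one in \cite{Afshari} uses measurements of inertial directions. Other designs with reduced information, such as those in \cite{Sarlette,Abdessameud}, synchronize the bodies while allowing the formation to keep rotating.

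In this paper, we remove both additional measurements and determine exactly when this can be done for nonplanar bodies. If the bodies share a principal axis, no controller fed by relative attitudes can asymptotically stabilize synchronized rest, even locally (Theorem \ref{thm:no}). In every other case, one distributed hybrid scheme stabilizes it globally (Theorem \ref{thm:main}). The latter case is generic, already for two bodies. Like the schemes of \cite{BBT}, ours does not use the inertia matrices. It also obeys an arbitrary torque bound and has an assignable asymptotic exponential rate. Unlike those schemes, it needs a shared clock, a designated root and the number of agents. We then give a robust variant, with a threshold that depends on the inertias (Theorem \ref{thm:robust}), and a variant that is globally convergent, but not Lyapunov stable, for all nonplanar bodies (Theorem \ref{thm:all}).

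Two facts drive the design. First, bodies with no common principal axis cannot coast together: any nonzero motion appears in the relative attitudes by the third derivative. Second, a body that makes a small closed oscillation acquires an attitude offset proportional to its \emph{absolute} angular velocity, and this offset can be read against a coasting neighbor. The first fact sets the amplitude of the oscillation, so that it dies out with the error.

Several ingredients come from earlier work. The offset is the Coriolis effect used in vibratory gyroscopes, and Euler's equations have been used to estimate rates from an inertial direction in, e.g., \cite{Magnis}. Alternating observation and control is the strategy of Coron \cite{Coron} and of Shim and Teel \cite{Shim}, who obtain local and semiglobal practical results, respectively, for known models; see \cite{Brivadis} for stabilization at unobservable targets. Our monotone gain, and the argument by contradiction for its boundedness, follow universal adaptive control \cite{Willems}. The choice of logarithms uses the hysteresis and path-lifting ideas of \cite{Mayhew12,Mayhew13}.

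Section \ref{sec:pre} fixes the notation and Section \ref{sec:prob} states the problem. Section \ref{sec:axis} examines the role of the principal axes. Section \ref{sec:design} presents the feedback and its variants, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $I$ for the $3\times3$ identity, and $\e_1,\e_2,\e_3$ for the standard basis. The matrix $[x]^\times$ is defined by $[x]^\times y=x\times y$, and the vector $\psi(A)$ by $[\psi(A)]^\times=(A-A^\top)/2$. The map $\sat_a$ is the projection onto the closed ball of radius $a$ about $0\in\R^3$.

For $Y\in SO(3)$, let $\vartheta(Y)\in[0,\pi]$ be the rotation angle, and put $|Y|_I^2:=|Y-I|^2/8=\sin^2(\vartheta(Y)/2)$. A \emph{logarithm} of $Y$ is a vector $r$ with $\exp([r]^\times)=Y$. Let $\mathbb B$ be the closed ball of radius $4\pi/3$. Every $Y$ has one or two logarithms in $\mathbb B$, and they satisfy
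\begin{equation}\label{eq:log}
\vartheta(Y)\le|r|\le2\vartheta(Y).
\end{equation}
For an invertible matrix $J$, set
\[
D(J):=\tr(J)I-2J,\qquad K(J):=JD(J)/\det J .
\]

\subsection{Graph Theory}
As in \cite{BBT}, the interaction graph is an undirected tree on $\{1,\dots,N\}$, with $N\ge2$. A connected graph is handled by fixing a spanning tree. We root the tree at agent $1$. For $i\ge2$, let $p(i)$ be the parent of $i$, and let $p(1)$ be a fixed child of the root. The \emph{color} of an agent is the parity of its distance to the root, so $i$ and $p(i)$ always have different colors. Let $w_i$ be the number of agents in the subtree rooted at $i$. The weights of the children of $i$ sum to $w_i-1$.

\subsection{Hybrid Systems Framework}
A \emph{relative-attitude controller} is any causal rule that determines the admissible torque signals from its own initial state and the history of the relative attitudes. It may be centralized, time-varying, set-valued or hybrid \cite{Goebel}, and it may depend on the model. The controllers we construct work in cycles $[t_n,t_{n+1})$, with $t_0=0$. The bodies flow throughout, while finitely many controller variables are updated at clock ticks. When a rule allows several choices, our statements hold for all of them.

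\section{Problem Statement}\label{sec:prob}
The agents obey
\begin{equation}\label{eq:plant}
\dot R_i=R_i[\omega_i]^\times,\qquad J_i\dot\omega_i=J_i\omega_i\times\omega_i+\tau_i,
\end{equation}
where $R_i\in SO(3)$, $\omega_i,\tau_i\in\R^3$, and $J_i$ is constant, symmetric and positive definite. Throughout, the bodies are \emph{nonplanar}, by which we mean that $\det D(J_i)\neq0$. For a physical body, $D(J)=2\int xx^\top dm$, so this fails only if all the mass lies in a plane. Note that $|J_i\omega_i|$ changes by at most $\int|\tau_i|\,dt$ over any interval.

Agent $i$ measures only $Y_i:=R_{p(i)}^\top R_i$, which satisfies
\begin{equation}\label{eq:Y}
\dot Y_i=Y_i[\omega_i-Y_i^\top\omega_{p(i)}]^\times .
\end{equation}
Define
\[
\Theta:=\sum_{i\ge2}\vartheta(Y_i),\qquad \Omega:=\sum_i|\omega_i|,\qquad z:=\Theta+\Omega .
\]
The set of synchronized rest states is $\mathcal A:=\{z=0\}$. It is \emph{stable} if, for each $\eta>0$, there is $\eta'>0$ such that $z(0)\le\eta'$ implies $z(t)\le\eta$ for all $t\ge0$. It is \emph{globally asymptotically stable} if, in addition, solutions exist on $[0,\infty)$ from all initial conditions and all of them satisfy $z(t)\to0$.

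\textbf{\textit{Problem}}: Find the inertia matrices for which some relative-attitude controller renders $\mathcal A$ globally asymptotically stable, and design a distributed controller that does so.

\section{Common Principal Axes and Hidden Motions}\label{sec:axis}
The answer is the following condition.

\begin{cnd}\label{cnd}
The matrices $J_1,\dots,J_N$ have no common eigenvector.
\end{cnd}

\begin{rmk}
The matrices are expressed in the body frames that are to be aligned. The condition holds whenever $J_1$ has simple eigenvalues and $J_2$ has no zero entry in an orthonormal eigenbasis of $J_1$, so it is generic. It fails for identical inertia matrices, and also when all the $J_i$ are diagonal.
\end{rmk}

\begin{thm}\label{thm:no}
Suppose that Condition \ref{cnd} fails. Then no relative-attitude controller, with any initial controller state, makes $\mathcal A$ both stable and locally attractive.
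\end{thm}
\begin{proof}
If $\mathcal A$ is stable, a solution starting in $\mathcal A$ has $z\equiv0$, and hence $\tau_i=0$ almost everywhere. Thus zero torque is an admissible response when all relative attitudes are identically $I$. Let $q$ be a common unit eigenvector and $a>0$. The motion $R_i(t)=\exp(ta[q]^\times)$, $\omega_i\equiv aq$, solves \eqref{eq:plant} with zero torque and gives the same measurements. It is therefore a closed-loop solution. It has $z\equiv Na$, and $a$ is arbitrarily small.
\end{proof}

The next two lemmas show that Condition \ref{cnd} rules out every hidden synchronized motion, with a quantitative bound. The exponents do not depend on the inertias, which is what allows one controller to serve them all.

\begin{lem}\label{lem:alg}
Under Condition \ref{cnd}, a torque-free motion with $Y_i(t)=I+O(t^4)$ as $t\to0$, for all $i$, has $\omega_i\equiv0$ for all $i$.
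\end{lem}

\begin{lem}\label{lem:obs}
Under Condition \ref{cnd}, there are $c,C>0$ such that, for every torque-free motion and every $h>0$, the number $s:=\max_i\frac1h\int_0^h|Y_i|_I^2\,dt$ satisfies
\[
c\min\{1,\Theta(0)^2+h^6\Omega(0)^6\}\le s\le C\big(\Theta(0)+h\Omega(0)\big)^2 .
\]
\end{lem}
\begin{proof}[Proofs]
See Appendix \ref{app:obs}.
\end{proof}

\section{Distributed Hybrid Feedback from Relative Attitudes Alone}\label{sec:design}

\subsection{Global Asymptotic Stabilization with Unknown Inertias}
Fix any torque bound $\bar\tau>0$ and any gain $\kappa>0$. Put $L:=2N+78$ and choose $h_0>0$ with
\begin{equation}\label{eq:gain}
40N^2L\kappa h_0\le1 .
\end{equation}
Each agent $i\ge2$ stores a vector $r_i\in\mathbb B$. All agents share a clock and hold copies of a scalar $\phi\ge1$, initialized to a common value. A cycle consists of $L$ slots of length
\[
h:=h_0/\phi^3
\]
and has five steps. The torque is zero wherever it is not specified.

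\emph{Step 1: velocity command (at $t_n$).} Agent $i\ge2$ replaces $r_i$ by a logarithm of $Y_i(t_n)$ in $\mathbb B$ that is at least as close to the old $r_i$ as every logarithm in the interior of $\mathbb B$. The commands for the cycle are
\begin{equation}\label{eq:v}
v_1:=0,\qquad v_i:=-\sat_{1/\phi}(\kappa r_i)\quad(i\ge2).
\end{equation}

\emph{Step 2: listening ($N$ slots).} Each agent averages $|Y_i|_I^2$ over the first slot. In each of the next $N-1$ slots, it replaces its number by the largest one held by itself and its neighbors. All agents then know
\begin{equation}\label{eq:s}
s:=\max_i\frac1h\int_{t_n}^{t_n+h}|Y_i|_I^2\,dt\in[0,1],
\end{equation}
and they set $b:=\bar\tau s/\phi^2$.

\emph{Step 3: probing (six blocks of 13 slots).} There is one block for each color and each axis $l\in\{1,2,3\}$. Within a block, let $\sigma\in[-11,2]$ denote time in units of $h$. Each agent $i$ of the active color applies
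\[
\tau_i=b\cos(\pi\sigma)\,\e_l\qquad\text{for }0\le\sigma\le2 .
\]
It computes the matrix polynomial $P$ of degree at most $11$ that interpolates $Y_i$ at $\sigma=-11,\dots,0$, and records
\[
y_{il}^m:=\frac{\pi^2}{2h^2b}\,\psi\Big(Y_i(0)^\top\big(Y_i(m)-P(m)\big)\Big),\qquad m=1,2,
\]
where the arguments are values of $\sigma$. After the six blocks, it forms the estimates
\begin{equation}\label{eq:est}
\hat J_i:=\big[\,y^1_{i1}\ \ y^1_{i2}\ \ y^1_{i3}\,\big]^{-1},\qquad
\hat\omega_i:=\frac1{2h}K(\hat J_i)^{-1}\sum_{l=1}^3y^2_{il}\times\e_l .
\end{equation}

\emph{Step 4: actuation (one slot).} Agent $i$ applies the constant torque
\begin{equation}\label{eq:u}
u_i:=\sat_{\bar u}\big(\hat J_i(v_i-\hat\omega_i)/h\big),\qquad \bar u:=\min\{\bar\tau,\ s^{1/7}/h^2\}.
\end{equation}
If $s=0$, or if an inverse in \eqref{eq:est} does not exist, $u_i$ is any vector with $|u_i|\le\bar u$.

\emph{Step 5: adaptation ($N-1$ slots).} The agents compute $\max_i|u_i|$ as in Step 2 and set
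\begin{equation}\label{eq:phi}
\phi^+:=\phi+\frac{\kappa h}{\bar\tau}\Big(b+\max_i|u_i|\Big).
\end{equation}

By construction, $|\tau_i|\le\bar\tau$ and
\begin{equation}\label{eq:impulse}
\int_{t_n}^{t_{n+1}}|\tau_i|\,dt\le h(6b+|u_i|),\qquad \phi^+\le\phi+2\kappa h .
\end{equation}
It follows that $t_n\to\infty$. Indeed, if the slot lengths were summable over the cycles, $\phi$ would be bounded, and so $h$ would be bounded away from zero. Hence all solutions are defined on $[0,\infty)$.

\begin{rmk}
The polynomial $P$ predicts the motion without the probe. Halfway through the probe, the deviation from $P$ gives a column of $J_i^{-1}$. At the end, this direct response has returned to zero, and the leading remaining term is the Coriolis offset, proportional to $\e_l\times K(J_i)\omega_i$. The estimates can be poor while $h$ is too large. The variable $\phi$ measures the control effort spent so far, and shortens the slots for as long as effort is being spent.
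\end{rmk}

Our main result is the following.

\begin{thm}\label{thm:main}
Consider nonplanar bodies \eqref{eq:plant} on an undirected tree, under Steps 1--5 with \eqref{eq:gain}. If Condition \ref{cnd} holds, then:
\begin{enumerate}
\item[i)] $\mathcal A$ is globally asymptotically stable, and stability is uniform in the initial values $r_i\in\mathbb B$ and $\phi\ge1$.
\item[ii)] For every solution, there is a constant $C_0$ such that $z(t)\le C_0e^{-\kappa t/(4N)}$. In particular, all the $R_i$ converge to one constant rotation.
\item[iii)] Along every solution, $|\tau_i|\le\bar\tau$, $\int_0^\infty|\tau_i|\,dt<\infty$, and $h$ converges to a positive limit.
\end{enumerate}
Consequently, for nonplanar bodies, a globally asymptotically stabilizing relative-attitude controller exists if and only if Condition \ref{cnd} holds.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

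\subsection{A Robust Variant}
Persistent noise can make the monotone variable $\phi$ drift upward. To prevent this, fix $\mu>0$ and add the rule
\begin{equation}\label{eq:reset}
\phi^+:=1\qquad\text{if }s<\mu h^6 .
\end{equation}
We keep \eqref{eq:phi} if $s>\mu h^6$, and allow either update in case of equality. Let $\xi_n$ collect $(Y_i,r_i)_{i\ge2}$, the $\omega_i$ and $\phi$ at $t_n$, before Step 1. Let $\xi^*$ be the point with $Y_i=I$, $r_i=0$, $\omega_i=0$ and $\phi=1$.

A solution is \emph{$\varrho$-perturbed} if each agent reads a measurable $SO(3)$-valued signal within $\varrho$ of $Y_i$, and a measurable disturbance of norm at most $\varrho$ is added to each torque. The clock and the messages remain exact.

\begin{thm}\label{thm:robust}
Under the hypotheses of Theorem \ref{thm:main}, there is $\mu^*>0$, depending on the inertias, such that the scheme with \eqref{eq:reset} and $0<\mu\le\mu^*$ has the following properties.
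\begin{enumerate}
\item[i)] The point $\xi^*$ is globally asymptotically stable for the sequence $(\xi_n)$, and $z(t)\to0$.
\item[ii)] For every compact set $\mathcal K$ of initial states and every $\eta>0$, there are $\varrho,t^*>0$ such that every $\varrho$-perturbed solution from $\mathcal K$ satisfies $z(t)\le\eta$ for $t\ge t^*$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:robust}.
\end{proof}

\subsection{Global Convergence without Condition \ref{cnd}}
With a common principal axis, Theorem \ref{thm:no} forces a choice between stability and attractivity. Global attractivity can still be obtained, by probing even when no disagreement is seen.

\begin{thm}\label{thm:all}
Consider any nonplanar bodies \eqref{eq:plant} on an undirected tree, and assume \eqref{eq:gain}. Replace \eqref{eq:s} by $s:=1$ and \eqref{eq:phi} by $\phi^+:=\phi+\kappa h$, so that no messages are exchanged. Then, along every solution, $|\tau_i|\le\bar\tau$, $\omega_i\to0$, and all the $R_i$ converge to one constant rotation.
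\end{thm}
\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

\section{Conclusions}\label{sec:concl}
For nonplanar rigid bodies on a tree, relative attitudes alone suffice to make synchronized rest globally asymptotically stable exactly when the bodies have no common principal axis. Global convergence without stability is possible for all such bodies. The schemes were designed to settle these questions and have not been tested numerically. Their high-order extrapolation amplifies noise, so the tolerance in Theorem \ref{thm:robust} may be very small. Better-conditioned estimators, operation without a shared clock, and the case of planar bodies remain open.

\appendices

\section{Proofs of Lemmas \ref{lem:alg} and \ref{lem:obs}}\label{app:obs}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
By \eqref{eq:Y}, $\omega_i-\omega_{p(i)}=O(t^3)$. Hence $a_0:=\omega_i(0)$, $a_1:=\dot\omega_i(0)$ and $a_2:=\ddot\omega_i(0)$ do not depend on $i$. We assume $a_0\ne0$ and find a common eigenvector. With $m_i:=J_ia_0$, Euler's equation and its derivative give
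\begin{equation}\label{eq:jet}
J_ia_1=m_i\times a_0,\qquad J_ia_2=(m_i\times a_0)\times a_0+m_i\times a_1 .
\end{equation}
If $a_1=0$, then $a_0$ is a common eigenvector. Let $a_1\neq0$ and $q:=a_2+a_0\times a_1$. The symmetry of $J_i$, applied to the pairs $(a_0,a_1)$, $(a_0,a_2)$ and $(a_1,a_2)$, yields
\begin{equation}\label{eq:sym}
m_i^\top a_1=0,\qquad m_i^\top q=0,\qquad (m_i^\top a_0)(a_0^\top a_1)=a_2^\top(m_i\times a_0).
\end{equation}
Since $m_i^\top a_0>0$, the vectors $a_0$ and $a_1$ are independent.

Suppose that $q=\gamma a_1$ for some $\gamma\in\R$. The last identity in \eqref{eq:sym} then reads $m_i^\top q'=0$, where
\[
q':=\gamma\,a_0\times a_1-2(a_0^\top a_1)a_0 .
\]
If $q'=0$, both $a_0$ and $m_i$ are orthogonal to $a_1$, so \eqref{eq:jet} shows that $a_1$ is a common eigenvector. If $q'\ne0$, it is independent of $a_1$.

In all remaining cases, the $m_i$ are therefore orthogonal to the same two independent vectors, either $a_1,q$ or $a_1,q'$. Thus $m_i=\gamma_im_1$ for scalars $\gamma_i$. By \eqref{eq:jet}, $J_i=\gamma_iJ_1$ on $\Pi:=\operatorname{span}\{a_0,a_1,a_2\}$, and it suffices to find an eigenvector of $J_1$ in $\Pi$.

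This is immediate if $\Pi=\R^3$. Otherwise $\Pi=\operatorname{span}\{a_0,a_1\}$. Choose $\lambda$ so that $S:=J_1^2-\lambda J_1$ satisfies $a_0^\top Sa_0=0$. Conservation of energy and momentum makes $\omega_1^\top S\omega_1$ constant. Differentiating twice gives
\[
a_0^\top Sa_1=0,\qquad a_1^\top Sa_1=-a_0^\top Sa_2=0,
\]
where the last equality uses $a_2\in\operatorname{span}\{a_0,a_1\}$. So $S$ maps the plane $\Pi$ into the line $\Pi^\perp$, and it annihilates some nonzero $y\in\Pi$. Since $J_1$ is invertible, $J_1y=\lambda y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:obs}]
By rescaling time, we may take $h=1$; write $X:=\Omega(0)$. Each $|J_i\omega_i|$ is conserved, so $X/\Lambda\le\Omega(t)\le\Lambda X$ for a constant $\Lambda\ge1$. This gives the upper bound.

The derivative $Y_i^{(k)}$ is a polynomial in the relative attitudes and velocities, homogeneous of degree $k$ in the velocities. Consider the following function of the initial state:
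\[
F:=\sum_{i\ge2}\Big(|Y_i(0)-I|+\sum_{k=1}^3|Y_i^{(k)}(0)|\Big).
\]
By Lemma \ref{lem:alg}, $F$ is positive on the compact set $\{X=1\}$. Homogeneity gives $F\ge cX^3$ for $X\le1$, and clearly $F\ge c\,\Theta(0)$. Taylor's formula and the equivalence of norms on cubic polynomials give $F\le C\sqrt s+CX^4$. Hence, for some $X_0>0$,
\begin{equation}\label{eq:small}
s\ge c\big(\Theta(0)^2+X^6\big)\qquad\text{whenever }X\le X_0 .
\end{equation}
If $X>X_0$, divide $[0,1]$ into $\lceil\Lambda X/X_0\rceil$ equal intervals. After any one of them is rescaled to unit length, its initial value of $\Omega$ lies in $[X_0/(2\Lambda^2),X_0]$. By \eqref{eq:small}, the mean of $\sum_i|Y_i|_I^2$ over each interval exceeds a fixed positive constant. The same then holds over $[0,1]$, so $s\ge c$.
\end{proof}

\section{Analysis of a Cycle}\label{app:cycle}
In this appendix, either Condition \ref{cnd} holds and $s$ is given by \eqref{eq:s}, or $s=1$. State variables without a time argument are evaluated at $t_n$ after Step 1, and a superscript $+$ refers to the next cycle. Positive constants $c,C,\varepsilon$, and those implicit in $O(\cdot)$, may depend on the tree, the inertias, $\bar\tau,\kappa,h_0$, and the number $B$ below. They never depend on $\phi$. Put
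\[
T:=Lh,\qquad \nu:=\sum_i|v_i|,\qquad \delta_i:=|\omega_i-v_i|,\qquad \delta:=\sum_i\delta_i,\qquad g:=(\Omega+\nu)^2+b .
\]

\begin{lem}\label{lem:est}
For every $B>0$, there are $\varepsilon,C>0$ such that, in any cycle with $\Omega\le B\phi$ and $h^2g\le\varepsilon$,
\[
u_i=\sat_{\bar\tau}\big(J_i(v_i-\omega_i+d_i)/h\big)\qquad\text{for some }d_i\text{ with }|d_i|\le Chg .
\]
\end{lem}
\begin{proof}
Let $X:=h\Omega$, $\beta:=h^2b$ and $Z:=X+h\nu+\beta$. Since $h^2g=(X+h\nu)^2+\beta$, these numbers are small with $\varepsilon$. By Lemma \ref{lem:obs}, or trivially if $s=1$,
\begin{equation}\label{eq:slow}
s\ge c(\Theta^2+X^6).
\end{equation}
If $s=0$, then $\omega_i=v_i=u_i=0$ and we take $d_i=0$. Let $s>0$. By \eqref{eq:slow} and the definitions of $b$ and $h$,
\begin{equation}\label{eq:back}
\frac{X^{12}}{\beta}\le C\,\frac{\phi^2X^6}{h^2}=Ch_0^2X^2\Big(\frac\Omega\phi\Big)^4\le CX^2 .
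\end{equation}

Measure time in units of $h$, with primes for derivatives, and put $x_j:=h\omega_j(\cdot)$. Until Step 4, the bound on the change of $|J_j\omega_j|$ gives $x_j=O(X+\beta)$. Each probe has zero mean. So, outside its own probes, agent $j$ satisfies
\begin{equation}\label{eq:drift}
x_j=h\omega_j(t_n)+O\big((X+\beta)^2\big).
\end{equation}

Fix a block in which agent $i$ probes about $\e_l$, and write $J:=J_i$ and $x:=x_i(0)$. Agent $p(i)$ coasts throughout this block. Let $(R^0,x^0)$ be the torque-free continuation of agent $i$ past $\sigma=0$, and let $Y^0:=R_{p(i)}^\top R^0$. Then $Y^0=Y_i$ on $[-11,0]$, and the twelfth derivative of $Y^0$ is $O((X+\beta)^{12})$. The interpolation remainder formula and \eqref{eq:back} give
\begin{equation}\label{eq:interp}
Y^0(m)-P(m)=O\big(\beta(X^2+\beta)\big),\qquad m=1,2 .
\end{equation}

On $[0,2]$, smooth dependence on $(x,\beta)$ gives $(R^0)^\top R_i=I+\beta[\theta]^\times+O(\beta^2)$ and $x_i=x^0+\beta\zeta+O(\beta^2)$. Here $\theta(0)=\zeta(0)=0$ and
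\[
\theta'=\zeta-x^0\times\theta,\qquad J\zeta'=J\zeta\times x^0+Jx^0\times\zeta+\cos(\pi\sigma)\e_l .
\]
We eliminate $\zeta$, using $(x^0)'=O(|x|^2)$, and obtain
\begin{align*}
J\theta''&=\cos(\pi\sigma)\e_l+J(\theta'\times x)+J\theta'\times x-\theta'\times Jx+O(|x|^2)\\
&=\cos(\pi\sigma)\e_l+\theta'\times D(J)x+O(|x|^2).
\end{align*}
The second line uses the identity $J(y\times x)+Jy\times x+y\times Jx=\tr(J)\,y\times x$ for symmetric $J$. With $\theta_0(\sigma):=(1-\cos\pi\sigma)/\pi^2$, it follows that
\[
\theta(\sigma)=\theta_0(\sigma)J^{-1}\e_l+\Big(\int_0^\sigma\theta_0\Big)J^{-1}\big(J^{-1}\e_l\times D(J)x\big)+O(|x|^2).
\]
Now $\theta_0(2)=0$ and $\theta_0(1)=\int_0^2\theta_0=2/\pi^2$. Also $J^{-1}(y\times y')=(Jy\times Jy')/\det J$ for all vectors $y,y'$. Therefore
\[
\tfrac{\pi^2}2\theta(1)=J^{-1}\e_l+O(|x|),\qquad \tfrac{\pi^2}2\theta(2)=\e_l\times K(J)x+O(|x|^2).
\]
We have $Y_i=Y^0(R^0)^\top R_i$ and $Y_i(0)^\top Y^0(m)=I+O(X+\beta)$. So \eqref{eq:interp} yields
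\[
y_{il}^m=\tfrac{\pi^2}2\theta(m)+O\big((X+\beta)|\theta(m)|+X^2+\beta\big).
\]
Together with \eqref{eq:drift}, this gives
\[
y^1_{il}=J_i^{-1}\e_l+O(X+\beta),\qquad y^2_{il}=h\,\e_l\times K(J_i)\omega_i+O(X^2+\beta).
\]
The matrix $K(J_i)$ is invertible because the body is nonplanar, and $\sum_l(\e_l\times y)\times\e_l=2y$. Hence, for small $\varepsilon$, the estimates \eqref{eq:est} are defined and
\[
\hat J_i=J_i+O(X+\beta),\qquad h\hat\omega_i=h\omega_i+O(X^2+\beta).
\]
Define $d_i$ by $\hat J_i(v_i-\hat\omega_i)=J_i(v_i-\omega_i+d_i)$. Then $h|d_i|\le C(Z^2+\beta)\le Ch^2g$.

Finally, $\nu\le2\kappa\Theta$ by \eqref{eq:log}, so \eqref{eq:slow} gives $Z\le Cs^{1/6}$. For small $\varepsilon$,
\[
h|\hat J_i(v_i-\hat\omega_i)|\le CZ\le CZ^{1/7}s^{1/7}\le s^{1/7}.
\]
Thus $\bar u$ can be replaced by $\bar\tau$ in \eqref{eq:u}.
\end{proof}

Consider the Lyapunov function candidate
\[
V:=W+M\delta,\qquad W:=\sum_{i\ge2}w_i|r_i|,\qquad M:=\frac1{8N\kappa}.
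\]
By \eqref{eq:log} and $|\Omega-\delta|\le\nu\le2\kappa\Theta$, we have, uniformly in $\phi$,
\begin{equation}\label{eq:equiv}
cz\le V\le Cz .
\end{equation}

\begin{lem}\label{lem:lyap}
There are $\varepsilon,c,C>0$ such that, throughout any cycle with $g\le\varepsilon$,
\begin{equation}\label{eq:within}
|\omega_i(t)-v_i|\le\delta_i+Chg .
\end{equation}
If also $\phi\le\phi^+\le\phi+2\kappa h$, then
\begin{equation}\label{eq:dV}
V^+-V\le-\frac T2(\nu+\delta)-ch\sum_i|u_i|+Chg .
\end{equation}
\end{lem}
\begin{proof}
\emph{Velocities.} For small $\varepsilon$, Lemma \ref{lem:est} applies with $B=1$, and $|J_i(v_i-\omega_i+d_i)|\le h_0\bar\tau$. Thus
\[
hu_i=\lambda_iJ_i(v_i-\omega_i+d_i)\qquad\text{with }h/h_0\le\lambda_i\le1 .
\]
By \eqref{eq:impulse}, all velocities are $O(\sqrt g)$ during the cycle. The gyroscopic and probing torques are therefore $O(g)$, and
\[
\omega_i(t)=\omega_i+\alpha(t)\lambda_i(v_i-\omega_i)+O(hg),
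\]
where $\alpha(t)\in[0,1]$ is the elapsed fraction of Step 4. This proves \eqref{eq:within}, and also
\begin{equation}\label{eq:delta}
|\omega_i^+-v_i|\le(1-\lambda_i)\delta_i+Chg,\qquad h|u_i|\le C(\lambda_i\delta_i+hg).
\end{equation}

\emph{Attitudes.} For $i\ge2$, continue $r_i$ as a continuous logarithm $r_i(t)$ of $Y_i(t)$, and let $\tilde r_i:=r_i(t_{n+1})$. On the ball of radius $3\pi/2$, the differential of the exponential map has singular values at least $\sin(3\pi/4)/(3\pi/4)>1/4$. For small $\varepsilon$, the curve $r_i(t)$ stays in this ball, and \eqref{eq:Y} and \eqref{eq:within} give
\begin{equation}\label{eq:dr}
|\tilde r_i-r_i|\le4T(\nu+\delta)+Chg .
\end{equation}
Let $q(t)$ and $\bar q(t)$ be the unit quaternions $\exp(r_i(t)/2)$ and $\exp((r_i+(t-t_n)v_i)/2)$. Since $v_i$ is parallel to $r_i$, the curve $q\bar q^{-1}$ starts at $1$ and has speed $\frac12|\omega_i(t)-Y_i(t)^\top\omega_{p(i)}(t)-v_i|$. Moreover, $|r_i+Tv_i|=|r_i|-T|v_i|$ because $\kappa T\le1$. The triangle inequality on the unit sphere gives
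\[
|\tilde r_i|\le|r_i|-T|v_i|+T\big(\delta_i+|v_{p(i)}|+\delta_{p(i)}\big)+Chg .
\]
Multiply by $w_i$ and sum. Since $v_1=0$ and the weights of the children of $j$ sum to $w_j-1$,
\begin{equation}\label{eq:dW}
\sum_{i\ge2}w_i|\tilde r_i|\le W-T\nu+2NT\delta+Chg .
\end{equation}

\emph{No change of branch.} Suppose that $r_i^+=\tilde r_i$ for all $i$. Projections onto balls are nonexpansive, so $|v_i^+-v_i|\le\kappa|\tilde r_i-r_i|+(1-\phi/\phi^+)|v_i|$. By \eqref{eq:dr} and $1-\phi/\phi^+\le2\kappa h$,
\[
M\sum_i|v_i^+-v_i|\le4MN\kappa T(\nu+\delta)+Chg=\frac T2(\nu+\delta)+Chg .
\]
Combining this with \eqref{eq:delta} and \eqref{eq:dW}, we get
\[
V^+-V\le-\frac T2\nu+\Big(2N+\frac12\Big)T\delta-M\sum_i\lambda_i\delta_i+Chg .
\]
By \eqref{eq:gain}, $M\lambda_i/2\ge T/(16NL\kappa h_0)\ge\frac52NT\ge(2N+1)T$. We apply this to one half of the last sum, and the second inequality of \eqref{eq:delta} to the other half. This proves \eqref{eq:dV}.

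\emph{Change of branch.} As $\tilde r_i$ is close to $r_i$, Step 1 can select $r_i^+\ne\tilde r_i$ only if $|\tilde r_i|\ge4\pi/3$. Then $|r_i^+|=2\pi-|\tilde r_i|$, so the change lowers $W^+$ by at least $2\pi/3$. Also $|r_i|\ge\pi$ and $|v_i|\le\sqrt\varepsilon<\kappa\pi$, which forces $1/\phi=|v_i|\le\sqrt\varepsilon$. The change thus raises $M\delta^+$ by at most $2M\sqrt\varepsilon$. For small $\varepsilon$ it lowers $V^+$, and \eqref{eq:dV} remains true.
\end{proof}

\begin{lem}\label{lem:stop}
Suppose that, along a solution, $t_n\to\infty$, $\phi\to\infty$, and $\Omega\le B\phi$ at the start of every cycle. Then $g\to0$.
\end{lem}
\begin{proof}
We have $\nu\to0$, $b\to0$ and $hg\le Ch\phi^2\to0$. So Lemma \ref{lem:est} applies in all late cycles, with $d_i\to0$. Fix $i$ and let $m(t):=J_i\omega_i(t)$. By \eqref{eq:impulse}, $|\omega_i(t)|\le C\phi$ during a cycle, and hence $|m(t)-m(t_n)|\le Ch\phi^2\to0$.

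Fix $\eta>0$, and consider a late cycle with $|m(t_n)|\ge\eta$. Since $J_i(v_i-\omega_i+d_i)=-m(t_n)+o(1)$, the torque $u_i$ has norm $\bar\tau$ and makes an angle of at most $\pi/3$ with $-m(t)$ during Step 4. From $\frac d{dt}|m|=m^\top\tau_i/|m|$, we obtain
\[
|m(t_{n+1})|\le|m(t_n)|-h\bar\tau/2+6hb\le|m(t_n)|-h\bar\tau/4 .
\]
In any other cycle, $|m|$ increases by at most $7h\bar\tau$. The slot lengths tend to zero and are not summable, so $\limsup_n|m(t_n)|\le\eta$. Thus $\Omega\to0$, and $g\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Strict decrease.} By \eqref{eq:log} and \eqref{eq:v}, $\vartheta(Y_i)/\phi\le\min\{\pi/\phi,|r_i|\}\le C|v_i|$ for $i\ge2$. The upper bound in Lemma \ref{lem:obs} then gives $b\le C(\nu+\Omega)^2$. Therefore $g\le C(\nu+\delta)^2$, and so $g\le C\sqrt g\,(\nu+\delta)$. Also $\phi^+-\phi\le Ch(g+\sum_i|u_i|)$ by \eqref{eq:phi}. It follows from \eqref{eq:dV} that there are $\varepsilon_1,c_1>0$ such that
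\begin{equation}\label{eq:strict}
g\le\varepsilon_1\quad\Longrightarrow\quad V^+-V\le-\frac T4(\nu+\delta)-c_1(\phi^+-\phi).
\end{equation}

\emph{Stability.} We have $g\le CV^2$. Hence every sufficiently small sublevel set of $V$ is invariant from cycle to cycle, whatever the value of $\phi$. On such a set, \eqref{eq:within} and \eqref{eq:Y} give
\begin{equation}\label{eq:inter}
z(t)\le Cz(t_n),\qquad t_n\le t\le t_{n+1}.
\end{equation}
With \eqref{eq:equiv}, this proves stability, uniformly in the controller state.

\emph{Boundedness of $\phi$.} By \eqref{eq:phi} and \eqref{eq:impulse},
\begin{equation}\label{eq:fuel}
\int_0^{t_n}|\tau_i|\,dt\le\frac{6\bar\tau}\kappa\big(\phi(t_n)-\phi(0)\big).
\end{equation}
So each solution satisfies $\Omega\le B\phi$ at the start of every cycle, for some $B$. Suppose that $\phi\to\infty$. Then $g\to0$ by Lemma \ref{lem:stop}, and \eqref{eq:strict} shows that $V+c_1\phi$ is eventually nonincreasing, a contradiction. Thus $\phi$ has a finite limit. Together with \eqref{eq:fuel}, this proves iii).

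\emph{Convergence.} Since $\phi$ converges and $h$ is bounded away from zero, \eqref{eq:phi} gives $s\to0$. Lemma \ref{lem:obs} gives $z(t_n)\to0$, and \eqref{eq:inter} completes the proof of i).

In all late cycles, the commands \eqref{eq:v} are unsaturated. Then $\nu\ge\kappa W/N$, and so $\nu+\delta\ge\kappa V/N$. By \eqref{eq:strict}, $V^+\le e^{-\kappa T/(4N)}V$. With \eqref{eq:equiv} and \eqref{eq:inter}, this gives the bound in ii). The $\omega_i$ are thus integrable, so the $R_i$ converge, and their limits agree because $\Theta\to0$. The final assertion follows from i) and Theorem \ref{thm:no}. \hfill$\square$

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}
i) Let $U:=V+c_1(\phi-1)$. Choose $U_0>0$ so small that $U\le U_0$ implies $g\le\varepsilon_1$, $\phi\le2$ and $\kappa V\le1/2$. Consider a cycle with $U\le U_0$. Under \eqref{eq:phi}, inequality \eqref{eq:strict} gives $U^+\le U-T(\nu+\delta)/4$, and the commands of this cycle and the next are unsaturated. Resetting $\phi^+$ to $1$ therefore leaves $V^+$ unchanged and does not increase $U^+$. So the sublevel sets of $U$ up to level $U_0$ are invariant, which proves stability of $\xi^*$. On these sets $h\ge h_0/8$ and $V$ decays geometrically. Hence $s\to0$, $\phi=1$ in all late cycles, and $\xi_n\to\xi^*$.

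If a reset occurs and $\mu$ is small, Lemma \ref{lem:obs} gives $z(t_n)\le C\mu^{1/6}$. By \eqref{eq:inter} and \eqref{eq:equiv}, the next cycle starts with $U\le C\mu^{1/6}$. We choose $\mu^*$ so that this is at most $U_0$. A solution without resets would be a solution of the scheme of Theorem \ref{thm:main}. It would have $s\to0$ with $h$ bounded away from zero, which forces a reset. Hence every solution enters $\{U\le U_0\}$, and i) follows.

ii) We use the standard compactness argument for well-posed hybrid systems (cf.\ \cite[Chapter 7]{Goebel}). Consider $\varrho_j$-perturbed cycles with $\varrho_j\to0$, whose initial states converge to $\xi$. We claim that a subsequence of their final states converges to an unperturbed successor of $\xi$.

Indeed, $h,s,b,\bar u$ and the motion up to Step 4 converge to their unperturbed values. The selected $r_i$, $u_i$ and $\phi^+$ are bounded, so they converge along a subsequence. The limit of $r_i$ is admissible in Step 1, since a strictly closer logarithm in the interior of $\mathbb B$ would persist under small perturbations. The limit of $u_i$ is admissible in Step 4, since \eqref{eq:est}--\eqref{eq:u} are continuous on the open set where they are defined, and elsewhere only $|u_i|\le\bar u$ is required. The update of $\phi$ has a closed graph. This proves the claim.

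Choose a compact neighborhood $\mathcal U'$ of $\xi^*$ such that, for small $\varrho$, we have $z(t)\le\eta$ throughout every perturbed cycle starting in $\mathcal U'$. This is possible because $b$ and $\bar u$ tend to zero with $s$ when $\phi$ is bounded. By stability, there is a compact neighborhood $\mathcal U$ of $\xi^*$ whose unperturbed solutions stay in the interior of $\mathcal U'$. Enlarge $\mathcal K$ to contain $\mathcal U$.

There are $n_0$ and $\varrho$ such that every $\varrho$-perturbed solution from $\mathcal K$ visits $\mathcal U$ at some index $1\le n\le n_0$. Otherwise, the claim and a diagonal argument would give an unperturbed solution avoiding the interior of $\mathcal U$ for all $n\ge1$, contrary to i). By the claim again, after decreasing $\varrho$, perturbed solutions from $\mathcal U$ remain in $\mathcal U'$ for $n_0$ cycles. Applying these two facts repeatedly gives $\xi_n\in\mathcal U'$ for all $n\ge n_0$. Thus ii) holds with $t^*:=n_0Lh_0$. \hfill$\square$

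\section{Proof of Theorem \ref{thm:all}}\label{app:all}
The bounds \eqref{eq:impulse} still hold, so $t_n\to\infty$. Here $\phi(t_n)=\phi(0)+\kappa t_n/L$. The torque bound gives $\Omega\le B\phi$ for some $B$, and Lemma \ref{lem:stop} gives $g\to0$. In particular $\nu+\delta\to0$, and $\omega_i(t)\to0$ by \eqref{eq:within}. Since $g\le4(\nu+\delta)^2+b$, inequality \eqref{eq:dV} gives, in all late cycles,
\[
V^+-V\le-\frac T4(\nu+\delta)+Chb .
\]
Summing over the cycles, we have
\[
\sum hb=\frac{\bar\tau}{\kappa}\sum\frac{\phi^+-\phi}{\phi^2}\le\frac{2\bar\tau}{\kappa}\sum\Big(\frac1\phi-\frac1{\phi^+}\Big)<\infty,
\]
because $\phi^+\le2\phi$. Hence $\sum h(\nu+\delta)<\infty$ and $\sum hg<\infty$. By \eqref{eq:within}, the $\omega_i$ are integrable, so each $R_i$ converges.

If the limits were not all equal, some $\vartheta(Y_i)$ with $i\ge2$ would have a positive limit. Then $|v_i|=1/\phi$ in all late cycles. But
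\[
\sum\frac h\phi=\frac1\kappa\sum\frac{\phi^+-\phi}\phi\ge\frac1\kappa\sum\log\frac{\phi^+}\phi=\infty,
\]
which contradicts $\sum h\nu<\infty$. \hfill$\square$

\end{document}
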